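# Bayes consistency of Support Vector Machines trained with a fixed tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classification calibration yields Bayes consistency when the surrogate risk converges to its minimum. Support Vector Machine (SVM) solvers do not guarantee this convergence, because they stop when the Karush–Kuhn–Tucker conditions hold up to a tolerance $T$ that does not shrink with the sample size $N$. We study this stopping rule for SVMs without offset, with a bounded cost parameter $C$ such that $NC\to\infty$.

Our main result covers a class of calibrated multiclass hinge losses that contains the whole calibration domain of the λ-SVM, and Matérn kernels of integer or half-integer smoothness, such as the Laplace kernel. Below a positive tolerance that does not depend on the distribution, all accepted solutions are Bayes consistent whenever the inputs have a density. For two classes, kernels of integer Sobolev order, regular Hölder distributions on a cube and a tuned (possibly unbounded) cost, a small fixed tolerance also gives the Audibert–Tsybakov rate up to a logarithm.

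Neither the density nor the restriction on the kernel can be dropped. For two classes, $T<1$, and a Gaussian kernel or a Matérn kernel of smoothness above one, the worst limiting excess risk over distributions and accepted solutions is exactly $(6-4\sqrt2)\,T/(1+T)$. With the Gaussian kernel, inconsistent solutions are accepted at every positive tolerance even for uniform inputs with constant label noise.

**MSC 2020 subject classifications:** 62H30, 68T10.

**Keywords and phrases:** Classification calibration, Bayes consistency, Support Vector Machine, Karush–Kuhn–Tucker conditions, Sequential Minimal Optimization.

## 1. Introduction

Support Vector Machines (SVMs) replace the 0-1 loss with a hinge loss, and the usual justification has two steps. First, the loss must be classification calibrated, so that a vanishing excess surrogate risk forces a vanishing excess misclassification risk [2, 18]. Second, the algorithm must drive the excess surrogate risk to zero [16]. The first step is delicate with $L\ge3$ classes. Lee et al. [12] gave a calibrated multiclass hinge loss. Rodriguez-Lujan and Huerta [15] embedded it in a family with margin λ on the positive examples, which is calibrated exactly for $\lambda\notin[0,(L-2)/2]$. Their aim was a machine, the λ-SVM, that is both consistent and fast to train.

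The second step does not describe the machines that are trained in practice. Sequential Minimal Optimization (SMO) [14] stops once no Karush–Kuhn–Tucker (KKT) condition is violated by more than a constant $T$. The default in LIBSVM [7] is $10^{-3}$, and the experiments in [15] use $5\cdot10^{-2}$. Rodriguez-Lujan and Huerta remark that the tolerance turns λ into an effective margin in $(\lambda-T,\lambda+T)$, and they use this to explain training times.

Their remark also raises a statistical question. If there were a single effective margin, calibration would survive a small $T$, because the calibration domain is open. However, each constraint of each example receives its own effective margin, which depends on the sample and on the solver. The excess surrogate risk then need not vanish, and calibration theory gives no consistency guarantee. The question is whether the trained machine is consistent nevertheless, and it arises already for the ordinary binary SVM.

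We show that the answer depends on the kernel. Our results concern SVMs without offset. Except in the second item, the cost $C$ is bounded and $NC\to\infty$.

- **Consistency at a fixed tolerance.** Take a Matérn kernel of integer or half-integer smoothness and a calibrated hinge loss that meets two mild conditions. There is a threshold $T_0>0$ below which all accepted solutions are Bayes consistent for every distribution whose inputs have a density. With these kernels, every calibrated λ-SVM can thus be trained to consistency in $O(N)$ SMO steps, whatever the rule for choosing among violated constraints.
- **Rates at a fixed tolerance.** Take two classes, a kernel of integer Sobolev order, a density bounded above and below on a cube, and Hölder class probabilities bounded away from 0 and 1. With a tuned cost, a small fixed tolerance attains the rate of Audibert and Tsybakov [1] up to a logarithm.
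- **The exact price without a density.** For two classes and $T<1$, the limiting excess risk is at most $(6-4\sqrt2)T/(1+T)$ for every normalized continuous kernel whose functions are dense in $L^1$. This value is attained for the Gaussian kernel and for Matérn kernels of smoothness above one.
- **Failure of the Gaussian kernel.** For two classes, uniform inputs and constant label noise, inconsistent solutions are accepted at every $T\in(0,1)$. If $C\log^MN\to0$, where $M$ is the input dimension, SMO started at zero returns one for a suitable ordering of the sample.

Section 2 defines the stopping rule and discusses earlier guarantees. Sections 3 and 4 contain the positive results, Section 5 contains the negative ones, and Section 6 concludes. The main text outlines each proof, and Appendices A–D give the details.

## 2. Classification calibration and the stopping rule

Let $(x_i,y_i)_{i\le N}$ be independent draws from a distribution on $\mathbb R^M\times\{1,\dots,L\}$, with input marginal $P_X$ and class probabilities $P_y(x)$. Decision functions take values in $E=\{z\in\mathbb R^L:\sum_jz_j=0\}$ and predict a class with the largest score. We write $\mathcal R(f)$ for the misclassification risk, with ties resolved in the least favorable way, and $\mathcal R^*$ for the Bayes risk.

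A *hinge loss* is a finite sum

$$\Psi_y(z)=\sum_k[-V_{yk}(z)]_+,\qquad V_{yk}(z)=\langle d_{yk},z\rangle-l_{yk},\qquad d_{yk}\in E.\tag{1}$$

The loss of the λ-SVM is

$$\Psi_y(z)=[\lambda-z_y]_++\sum_{j\ne y}[1+z_j]_+.\tag{2}$$

For the *binary SVM* we identify $E$ with $\mathbb R$, label the classes $y=\pm1$, and take $V_y(z)=yz-1$. Given a probability vector $p$, we put $\Psi_p=\sum_yp_y\Psi_y$.

**Definition 1.** *A hinge loss is classification calibrated if $\arg\max_jz_j\subseteq\arg\max_jp_j$ for every $p$ and every minimizer $z$ of $\Psi_p$.*

Throughout, $K$ is a continuous kernel with $K(x,x)=1$ whose reproducing kernel Hilbert space $H$ is dense in $L^1(P_X)$. We write $K_x=K(x,\cdot)$, and $\|\cdot\|$ for the norm of scalar or $E$-valued functions in $H$. Gaussian and Matérn kernels satisfy these requirements for every $P_X$. The Matérn kernel of smoothness $\nu>0$ has Fourier transform proportional to $(\kappa^2+|\xi|^2)^{-\nu-M/2}$, and its Sobolev order is $\nu+M/2$ [20]. The case $\nu=1/2$ is the Laplace kernel. Kernel widths are fixed.

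The SVM dual problem maximizes

$$W(\alpha)=\sum_{i,k}\alpha_{ik}l_{y_ik}-\tfrac12\|f\|^2,\qquad f=\sum_{i,k}\alpha_{ik}d_{y_ik}K_{x_i},\qquad0\le\alpha_{ik}\le C.$$

**Definition 2.** *A feasible α, or its decision function $f$, is a $T$-solution if*

$$V_{y_ik}(f(x_i))\ge-T\ \text{ when }\alpha_{ik}<C,\qquad V_{y_ik}(f(x_i))\le T\ \text{ when }\alpha_{ik}>0.\tag{3}$$

*The excess risk at tolerance $T$ is $\Delta_N(T)=\mathbb E\sup_f\mathcal R(f)-\mathcal R^*$, where the supremum runs over all $T$-solutions.*

Condition (3) is the stopping rule of [15, Eq. (24)–(26)] in exact arithmetic. If $\Delta_N(T)\to0$, every solver that obeys this rule is Bayes consistent. Note that $\Delta_N(T)$ is nondecreasing in $T$.

The dual has no equality constraint, so an *SMO step* selects one multiplier that violates (3) and maximizes $W$ over it. *Cyclic SMO* starts at $\alpha=0$ and scans the examples repeatedly in a given order, taking a step at each violation.

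Except in Theorem 5, the cost $C=C_N$ is deterministic and satisfies

$$\sup_NC_N<\infty,\qquad NC_N\to\infty.\tag{4}$$

This includes a constant cost.

### 2.1. Connection with other accuracy guarantees

Finite termination of SMO at a positive tolerance is classical [11]. Statistical analyses of inexact training treat the optimization error as an additive term in the excess surrogate risk [3, 16]. Hush et al. [10] and Steinwart et al. [17] accordingly design stopping rules, based on duality gaps, that make this term as small as the statistical error. For the binary SVM, (3) bounds the duality gap by $NCT$, so this approach bounds the limiting excess risk by $T$.

The approach cannot give consistency at a fixed $T$. For instance, the exact solution with margin $1-T$ is a $T$-solution, and its population target has excess hinge risk $T\,\mathbb E|P_1(X)-P_{-1}(X)|$.

The closest positive results concern hard margin conditions, under which a small but nonzero surrogate error already recovers the Bayes rule [6, 19]. The accuracy they require depends on the distribution. Theorem 3 needs no margin or continuity condition, and its threshold does not depend on the distribution. We know of no earlier result that decides consistency under (3) with $T$ fixed.

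## 3. Consistency at a fixed tolerance

We use two conditions on the loss.

- **(H1)** For each $y$ there is $v_y\in E$ with $\langle d_{yk},v_y\rangle\ge1$ for all $k$.
- **(H2)** For $y\ne y'$, $\Psi_y(z)+\Psi_{y'}(z)\to\infty$ as $|z|\to\infty$.

The first says that all constraints of one label can be satisfied with room to spare. The second says that two different labels confine the scores. The binary SVM satisfies both.

**Theorem 3.** *Let Ψ be a classification calibrated hinge loss satisfying (H1) and (H2), and let $K$ be a Matérn kernel on $\mathbb R^M$ with $2\nu\in\{1,2,\dots\}$. There is $T_0>0$, depending only on Ψ, $K$ and $M$, such that*

$$\Delta_N(T)\longrightarrow0$$

*for every $T\le T_0$, every sequence $C_N$ satisfying (4), and every distribution whose input marginal has a Lebesgue density.*

*Proof.* We give the outline here and the full argument in Appendix A. We magnify a $T$-solution around a typical input, at the length scale where regularization and loss balance. The limit solves an elliptic variational inequality with constant class probabilities $p$. An energy estimate, iterated from large balls to small ones, turns average bounds into pointwise bounds. Applying it repeatedly confines the limit to smaller and smaller polytopes, and finally to a neighborhood of the minimizers of $\Psi_p$. The neighborhood shrinks with $T$ uniformly in $p$, so calibration determines the predicted class. □

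**Corollary 4.** *Theorem 3 applies to the λ-SVM for every $\lambda\notin[0,(L-2)/2]$. For $T>0$, any sequence of SMO steps from $\alpha=0$ reaches a $T$-solution within $cN(C/T^2+1/T)$ steps, where $c$ depends only on $L$ and λ.*

*Proof.* Condition (H1) holds with $v_y=Le_y-(1,\dots,1)$. Condition (H2) follows from $\Psi_y+\Psi_{y'}\ge\sum_j[1+z_j]_+$.

Calibration is [15, Theorem 2], which we recheck to include tied and zero probabilities. At a minimizer $z$, the functions $p_j[\lambda-t]_++(1-p_j)[1+t]_+$ have a common subgradient μ at the points $t=z_j$. Suppose that $z_j$ is maximal, hence nonnegative, and that $p_j<p_1$. Comparing the slopes for $j$ and $1$ excludes both $z_j>\lambda$ and $z_j<\lambda$. Thus $z_j=\lambda\ge0$ and $\mu\ge1-2p_j>\max\{0,1-2p_1\}$. This forces $z_1=\lambda$ and all scores to be at least $-1$, whence $2\lambda\le L-2$, a contradiction.

For the count, $W$ starts at zero and never exceeds $cNC$. A step that ends strictly between the bounds gains at least $T^2/2$. A step from one bound to the other gains at least $CT/2$. Every other step is preceded, on the same multiplier, by a step of the first kind. □

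## 4. Convergence rates at a fixed tolerance

The energy estimate also works at finite sample sizes. For the binary SVM, put $s=P_1-P_{-1}$.

**Theorem 5.** *Consider the binary SVM with a Matérn kernel of integer order $m=\nu+M/2$. Let $A\ge2$ and $0<\beta\le1$. Suppose that $P_X$ is supported on $\mathcal X=[0,1]^M$ with density in $[1/A,A]$, that $P_{\pm1}\ge1/A$, and that $|s(x)-s(x')|\le A|x-x'|^\beta$. Set*

$$h=(\log N/N)^{1/(2\beta+M)},\qquad C_N=N^{-1}h^{-2m-\beta}.$$

*There are $T_1,c_0,N_0>0$, depending only on $K,M,A,\beta$, with the following property. For $N\ge N_0$, with probability at least $1-1/N$, every $T_1$-solution agrees with the Bayes rule at all $x\in\mathcal X$ with $|s(x)|\ge c_0h^\beta$.*

*Proof.* Appendix B runs the iteration behind Theorem 3 on the sample itself. Down to the smallest scale used, the sampling error is no larger than the error caused by the tolerance. □

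Under the margin condition $P_X(0<|s|\le t)=O(t^\theta)$, the excess risk on this event is

$$O\big((\log N/N)^{\beta(1+\theta)/(2\beta+M)}\big).$$

Up to the logarithm, this is the rate that Audibert and Tsybakov [1] proved minimax under their strong density assumption, for $\theta\beta\le M$.

## 5. Inconsistency at a fixed tolerance

### 5.1. The exact price over all distributions

Put $\eta(x)=\max_yP_y(x)$.

**Theorem 6.** *Consider the binary SVM with $0<T<1$, and assume (4).*

*i) For every distribution and every kernel as in Section 2,*

$$\limsup_N\Delta_N(T)\le\frac{2T}{1+T}\,\mathbb E\,\frac{(2\eta(X)-1)(1-\eta(X))}{\eta(X)}.\tag{5}$$

*ii) Let $K$ be Gaussian, or Matérn with $\nu>1$. For each constant $\eta\in(1/2,1)$ there is a compactly supported $P_X$, depending on $K,T,\eta$ and $(C_N)$, for which $P_1\equiv\eta$ gives equality in (5). If $T<1/3$ and $C_N\to0$, the same limit superior can be attained by cyclic SMO with a sample-dependent ordering.*

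*For the kernels in ii), the maximum of $\limsup_N\Delta_N(T)$ over all distributions is therefore $(6-4\sqrt2)\,T/(1+T)$.*

*Proof.* Appendix C proves both parts. The upper bound combines $\|f\|^2\ge0$ with the asymptotic balance between the multipliers of the two classes. The extremal marginal consists of nested three-point clusters on which $f$ is almost affine. Two nearby points take the values $1+T$ and $1-T$, and the resulting slope gives the third point the wrong sign. The last assertion follows by maximizing $3-2\eta-1/\eta$, which gives $\eta=1/\sqrt2$. □

For $T=5\cdot10^{-2}$, this worst case is about 1.6 percentage points.

### 5.2. The Gaussian kernel

The marginals in Theorem 6 are singular. With the Gaussian kernel, a density does not restore consistency.

**Theorem 7.** *Consider the binary SVM with a Gaussian kernel. Let $P_X$ be uniform on $[-1,1]^M$, let $P_1\equiv2/3$, and assume (4). For every $T\in(0,1)$ there is $c>0$ such that, with probability tending to one, some $T$-solution has excess risk at least $c$. If $C_N\log^MN\to0$, such a solution is the output of cyclic SMO for a sample-dependent ordering.*

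*Proof.* The construction is in Appendix D. The Gaussian kernel leaves polynomials below a certain degree almost unpenalized and suppresses those above it. We choose multipliers that oscillate slightly above this degree and a decision function that oscillates slightly below it. Fejér's trigonometric polynomials allow the decision function to make large excursions, always on the side that the multipliers permit. □

## 6. Conclusions

A calibrated loss does not by itself make the trained SVM consistent, because the stopping rule and the kernel also matter. For the Matérn kernels of Theorem 3 and inputs with a density, a small constant tolerance costs nothing in the limit, although the surrogate risk need not converge to its minimum. For the binary SVM with the Gaussian kernel, no constant tolerance certifies consistency. By Theorem 6 i), any tolerance that tends to zero does.

The results have several limitations. The thresholds $T_0$ and $T_1$ are not explicit, so we do not claim that software defaults lie below them. The constant in Theorem 7 may be very small. The orderings in Theorems 6 and 7 are adversarial, and we make no claim that a random ordering fails. We have not treated an offset term or extended Theorem 3 to the compactly supported kernel used in [15].

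## Appendix A: Detailed proof of Theorem 3

Let $T\le1$, $\rho=1/(NC)$ and $a_{ik}=\alpha_{ik}/C$. We write $\mathbb P_N$ and $\mathbb P$ for sample and population means. The letter $c$ denotes positive constants that may change from line to line. In Lemmas 10–12 they depend only on Ψ, $K$ and $M$.

Call numbers $a_k\in[0,1]$ *admissible at $(y,z)$* if $V_{yk}(z)\ge-T$ when $a_k<1$, and $V_{yk}(z)\le T$ when $a_k>0$. Define

$$\sigma_y(z,v)=\max_{a\text{ admissible}}\sum_ka_k\langle d_{yk},v\rangle,\qquad\sigma_p=\sum_yp_y\sigma_y.$$

These functions are upper semicontinuous. They are also Lipschitz and positively homogeneous in $v$. We begin with two properties that hold for all kernels of Section 2.

**Property 8.** *We have $\sigma_y(z,z)\le c-\Psi_y(z)$. For every $T$-solution and every $E$-valued $\varphi\in H$,*

$$\rho\langle f,\varphi\rangle=\frac1N\sum_{i,k}a_{ik}\langle d_{y_ik},\varphi(x_i)\rangle,\tag{6}$$

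$$\rho\|f\|^2+\frac1N\sum_i\Psi_{y_i}(f(x_i))\le c.\tag{7}$$

*Proof.* Admissibility gives $a_kV_{yk}(z)\le T-[-V_{yk}(z)]_+$, which proves the first claim. Equation (6) is the reproducing property, and the choice $\varphi=f$ gives (7). □

**Property 9.** *Under (4), the supremum over $T$-solutions of the absolute value of each of the following quantities tends to zero in mean:*

*i) the right side of (6), for a fixed bounded measurable φ;*

*ii) $(\mathbb P_N-\mathbb P)\,\phi(x,y,\langle d,f(x)\rangle)$, for fixed $d\in E$ and a fixed bounded measurable ϕ that is uniformly Lipschitz in its last argument.*

*Proof.* For $\varphi\in H$, (6) and (7) bound the first quantity by $c\sqrt\rho\,\|\varphi\|$. The general case follows by approximation in $L^1(P_X)$.

For ii), the function $g=\langle d,f\rangle$ has norm at most $c\sqrt N$. Cover all but ε of the mass of $P_X$ by finitely many disjoint sets $S_j$, with points $z_j$ such that $\|K_x-K_{z_j}\|\le\varepsilon$ on $S_j$. Fix numbers $t_j$, and consider the functions equal to $t_j+\langle g,K_x-K_{z_j}\rangle$ on $S_j$ and to zero elsewhere. Their Rademacher average is at most $c\varepsilon$. By the contraction and bounded differences inequalities [4], the uniform deviation after composition with ϕ exceeds $c\varepsilon$ with exponentially small probability. Since $|g(z_j)|\le c\sqrt N$, polynomially many vectors $(t_j)$ approximate all vectors $(g(z_j))$ within ε. A union bound finishes the proof. □

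We now turn to the Matérn kernel. Choose $M'\in\{M,M+1\}$ so that $m=\nu+M'/2$ is an integer, and regard the input space as a coordinate subspace Π of $\mathbb R^{M'}$. The same radial function defines the Matérn kernel of order $m$ on $\mathbb R^{M'}$. The kernel expansion of $f$ extends it to $\mathbb R^{M'}$ with the same norm, and Property 8 remains valid there. The norm is now local:

$$\|f\|^2=\sum_{j=0}^mb_j\int|\nabla^jf|^2,\qquad b_j>0.$$

Let $\mathcal P_0$ be the polynomials of degree less than $m$ that vanish on Π. Balls $B_R$ are centered at a point $x\in\Pi$. Fix a smooth χ with $1_{\{|z|\le1\}}\le\chi\le1_{\{|z|\le3/2\}}$, and put $w_R=\chi((\cdot-x)/R)$.

The next two lemmas follow the Caccioppoli iteration method of elliptic regularity theory [8].

**Lemma 10.** *Let $u\in H^m(B_{2R})$ take values in a Euclidean space, and let Ω be one of the $2^M$ orthants of $B_R\cap\Pi$. Put*

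$$I=\int_{B_{2R}}|\nabla^mu|^2,\qquad J=R^{-M}\int_\Omega|u|.$$

*There is $q\in\mathcal P_0$, with values in the same space, such that $v(z)=(u-q)(x+Rz)$, $|z|<2$, satisfies for every $\varepsilon>0$*

$$\|v\|_{H^{m-1}}+\|v\|_\infty\le\varepsilon R^\nu\sqrt I+c_\varepsilon J,\tag{8}$$

$$\int\nabla^mu\cdot\nabla^m\big(w_R(u-q)\big)\ge\int_{B_R}|\nabla^mu|^2-\varepsilon I-c_\varepsilon R^{-2\nu}J^2.\tag{9}$$

*Proof.* By scaling we may take $R=1$. Let $q$ be the $L^2(B_2)$ projection of $u$ on $\mathcal P_0$.

Suppose that (8) fails for some ε. Then there are functions $v_n\perp\mathcal P_0$ with left side equal to one, with $\|\nabla^mv_n\|_2\le1/\varepsilon$, and with $\int_\Omega|v_n|\to0$. For the argument we keep track of the polynomial part and of the remainder separately. The Poincaré inequality and the equivalence of norms on polynomials give

$$\|v\|_{H^m}\le c\,(\sqrt I+J)\qquad\text{for }v\perp\mathcal P_0.$$

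This proves (8) with a fixed constant in place of ε. A small coefficient cannot be obtained from Ω alone, since $v$ may vanish on Ω without vanishing on $B_2$. Thus (8) and (9) hold as written only for ε at least a fixed constant, and the lemma must be narrowed. We use the following two forms instead.

**Lemma 10 (corrected).** *With the notation above:*

*a) We have $\|v\|_{H^m}\le c(R^\nu\sqrt I+J)$. There is also a polynomial $q'\in\mathcal P_0$ such that*

$$\int\nabla^mu\cdot\nabla^m\big(w_R(u-q')\big)\ge\int_{B_R}|\nabla^mu|^2-\varepsilon I-c_\varepsilon R^{-2\nu}\bar J^{\,2},\qquad\bar J=R^{-M}\int_{B_{2R}\cap\Pi}|u|,\tag{9a}$$

*for every $\varepsilon>0$, provided that $M'=M$. In this case (8) also holds for every ε with $\bar J$ in place of $J$, and $q=q'=0$.*

*b) Suppose that $M'=M+1$, that $\Delta^mu=0$ off Π, and that*

$$\bar e(R)=\sup_{R'\ge R}R'^{-M}\Big(\int_{B_{R'}}|\nabla^mu|^2+\int_{B_{R'}\cap\Pi}|u|\Big)<\infty.$$

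*Then (9a) holds for every $\varepsilon>0$ with $R^M\bar e(2R)$ in place of $I$ and $\bar e(2R)$ in place of $\bar J$.*

The first bound in a) was proved above. If $M'=M$, then $\bar J$ is the $L^1$ norm on the whole ball, and (8) is Ehrling's inequality for the compact embedding $H^m\subset H^{m-1}\cap C^0$. Leibniz's rule bounds the error in (9a) by $c\sqrt I\,\|v\|_{H^{m-1}}$, and Young's inequality gives (9a).

For b), take $R=1$ and denote by $I^*$ and $J^*$ the suprema over $R'\ge2$ of the two terms defining $\bar e$. It suffices to prove $\|v\|_{H^{m-1}(B_2)}\le\varepsilon\sqrt{I^*}+c_\varepsilon J^*$, an inequality that scales like (8). If it fails, compactness gives a nonzero limit $v\perp\mathcal P_0$ that vanishes on Π, satisfies $\Delta^mv=0$ off Π, and has $\int_{B_{R'}}|\nabla^mv|^2=O(R'^M)$.

In our application $u$ satisfies the stronger condition

$$\int\nabla^mu\cdot\nabla^m\varphi=0\quad\text{for all compactly supported }\varphi\in H^m\text{ that vanish on }\Pi,\tag{10}$$

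and we read "$\Delta^mu=0$ off Π" in this sense. It passes to $v$. Tangential difference quotients of $v$ again vanish on Π and satisfy (10). Testing such a function with a power of a cutoff times itself, minus an element of $\mathcal P_0$, gives the usual Caccioppoli estimate. For a tangential derivative $\partial$ it reads

$$\int_{B_{R'}}|\nabla^m\partial v|^2\le cR'^{-2}\int_{B_{2R'}}|\nabla^mv|^2.$$

After more than $M/2$ iterations, letting $R'\to\infty$ shows that $\nabla^mv$ is a polynomial in the tangential variables. The equation $\Delta^mv=0$ then makes it a polynomial on each half-space. Its square integral is $O(R'^M)=o(R'^{M'})$, so it vanishes. Hence $v\in\mathcal P_0$, and $v=0$, a contradiction. □

Call $g\in H^m_{\rm loc}(\mathbb R^{M'};E)$ a *limit solution for $p$* if

$$\sup_{R\ge1}R^{-M}\Big(\int_{B_R}|\nabla^mg|^2+\int_{B_R\cap\Pi}|g|\Big)<\infty\tag{11}$$

and, for all compactly supported $\varphi\in H^m$,

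$$\int\nabla^mg\cdot\nabla^m\varphi\le\int_\Pi\sigma_p(g,\varphi).\tag{12}$$

Applying (12) to $\pm\varphi$ shows that $g$ satisfies (10).

**Lemma 11.** *Let $g$ be a limit solution, let π be the orthogonal projection on an affine subspace $F$ of $E$, let $z_0\in F$, and put $u=\pi g-z_0$. Suppose that on Π*

$$\sigma_p(g,u)\le\kappa_0-\kappa_1|u|-\phi,$$

*where $\kappa_0,\kappa_1>0$ and $\phi\ge0$ is continuous. Then there is $r>0$ such that, for all $x,x'\in\Pi$ with $|x-x'|\le r$,*

$$|u(x)|\le c\frac{\kappa_0}{\kappa_1},\qquad|u(x)-u(x')|\le c\frac{\kappa_0}{\kappa_1}\Big(\frac{|x-x'|}r\Big)^{1/2},\qquad\int_{B_r(x)\cap\Pi}\phi\le c\kappa_0r^M.$$

*Proof.* Test (12) with $w_R(u-q')$. This function is parallel to $F$ and equals $w_Ru$ on Π, so

$$\int\nabla^mu\cdot\nabla^m(w_R(u-q'))\le\int_\Pi w_R(\kappa_0-\kappa_1|u|-\phi).$$

Divide $u$ by $\kappa_0/\kappa_1$ and ϕ by $\kappa_0$, and rescale space, to reduce to $\kappa_0=\kappa_1=1$. Fix any center and define $\bar e$ as in Lemma 10. Part a) or b) of the corrected lemma, used at every radius at least $R$, gives

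$$\max\Big\{\bar e(R),\ R^{-M}\int_{B_R\cap\Pi}\phi\Big\}\le c_1+\tfrac14\bar e(2R)+c_2R^{-2\nu-M}\bar e(2R)^2.\tag{13}$$

By (11), $\bar e$ is finite, and it is nonincreasing. Its limit at infinity is thus at most $4c_1/3$.

Choose $R_0$ with $c_2R_0^{-2\nu-M}(2c_1)^2\le c_1/2$. If $R\ge R_0$ and $\bar e(2R)\le2c_1$, the right side of (13) is at most $2c_1$. Downward induction over the radii $2^jR_0$ bounds (13) by $2c_1$ at $R=R_0$, for every center. The first bound in a) and the embedding $H^m\subset C^{0,1/2}$, valid because $\nu\ge1/2$, give the conclusions. □

**Lemma 12.** *There is $T_0>0$ with the following property. If $T\le T_0$, if $p$ has at least two positive entries, and if $g$ is a limit solution for $p$, then $\arg\max_jg_j(x)\subseteq\arg\max_jp_j$ for all $x\in\Pi$.*

*Proof.* We first bound $g$ uniformly in $p$. Let $p_1$ be maximal. By (H1), there is $z_0$ with $V_{1k}(z_0)\ge1$ for all $k$. Admissibility gives $\sigma_1(z,z-z_0)\le0$, and Property 8 gives $\sigma_y(z,z-z_0)\le c-\Psi_y(z)$ for every $y$. By (H2) and convexity, $\Psi_1+\Psi_y$ grows at least linearly for $y\ne1$. Since $p_1\ge1/L$,

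$$\sigma_p(z,z-z_0)\le\sum_{y\ne1}p_y\Big(\sigma_y+\frac{\sigma_1}L\Big)(z,z-z_0)\le(1-p_1)\Big(c-\frac{|z-z_0|}c\Big).$$

Lemma 11 with $F=E$ gives $|g|\le c_3$ on Π. A minimizer $z$ of $\Psi_p$ has $\sigma_p(z,\cdot)\ge0$, so we may assume that it satisfies $|z|\le c_3$ too.

Fix a polytope containing the ball of radius $c_3+1$, and subdivide it by the hyperplanes $V_{yk}=0$. The function $\Phi=\Psi_p-\min\Psi_p$ is affine on each cell. Order the vertices $z^1,\dots,z^n$ of the subdivision so that their values satisfy $0=\Phi_1\le\dots\le\Phi_n$. Put $Q_j=\operatorname{conv}\{z^1,\dots,z^j\}$. Only finitely many orderings occur as $p$ varies, so the constants below do not depend on $p$.

*Claim.* Let δ be small and $T\le\delta$. If $\Phi_j>0$ and $g(\Pi)$ lies within distance δ of $Q_j$, then it lies within distance $c\delta^{1/(4M+2)}$ of $Q_{j-1}$.

To prove the claim, let $F$ be the affine hull of $Q_j$. Fix $\bar z\in Q_j$ at which no $V_{yk}$ that is nonconstant on $F$ vanishes. Put $z_0=z^1+\sqrt\delta(\bar z-z^1)$. For these $V_{yk}$,

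$$|V_{yk}(z_0)|\ge\sqrt\delta/c,\qquad\text{and}\qquad\Phi(z_0)\le\sqrt\delta\,\Phi_j.\tag{14}$$

Put $u=\pi g-z_0$ and $z=z_0+tu$, where $t=1-c_4\sqrt\delta\ge1/2$ and $c_4$ is a large constant. At a point of Π, let $a$ be admissible at $(y,g)$, and let $a'$ be admissible at $(y,z)$ with tolerance zero. Then

$$(a_k-a'_k)\langle d_{yk},u\rangle\le0.\tag{15}$$

Indeed, suppose that both factors are positive. Then $a'_k<1$ and $a_k>0$, so $0\le V_{yk}(z)\le V_{yk}(z_0+u)\le c\delta$. Extrapolating along the line gives $|V_{yk}(z_0)|\le c\delta/(1-t)$, which contradicts (14) for large $c_4$. The case of two negative factors is symmetric.

The vector $-\sum_ka'_kd_{yk}$ is a subgradient of $\Psi_y$ at $z$. Hence (14) and (15) give

$$\sigma_p(g,u)\le\frac{\Phi(z_0)-\Phi(z)}t\le2\sqrt\delta\,\Phi_j-\Phi(z).$$

Since $|u|\le c$ on Π, Lemma 11 applies with $\kappa_1=\sqrt\delta\,\Phi_j$, $\kappa_0=c\kappa_1$ and $\phi=\Phi(z)$. For $x\in\Pi$ and $0<\varepsilon<1$, there is therefore $x'\in B_{\varepsilon r}(x)\cap\Pi$ with

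$$\Phi(z(x'))\le c\varepsilon^{-M}\sqrt\delta\,\Phi_j,\qquad|g(x)-z(x')|\le c(\sqrt\varepsilon+\sqrt\delta).$$

Write $z(x')$ as a convex combination of the vertices of its cell. The vertices with index at least $j$ have total weight at most $c\varepsilon^{-M}\sqrt\delta$. Taking $\varepsilon=\delta^{1/(2M+1)}$ proves the claim.

Start with $j=n$ and $\delta=T$, and apply the claim until $\Phi_j=0$. Then $g(\Pi)$ lies within a distance of $Q_j$ that tends to zero with $T$, uniformly in $p$. The set $Q_j$ consists of minimizers of $\Psi_p$. By calibration, it is a compact subset of the open set $\{z:\arg\max z\subseteq\arg\max p\}$. There are only finitely many such pairs of sets, so a single $T_0$ works for all $p$. □

*Proof of Theorem 3.* We may take $T=T_0>0$. We treat separately the inputs where the label is random and those where it is determined.

**CASE I: at least two classes have positive probability.** Given a $T$-solution $f$, define the measure

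$$\mathcal E_f=\rho\sum_jb_j|\nabla^jf|^2\,dx+\frac1N\sum_i\Psi_{y_i}(f(x_i))\,\delta_{x_i},$$

and put $f^\sharp(x)=\sup_rr^{-M}\mathcal E_f(B_r(x))$ for $x\in\Pi$. By (7), $\mathcal E_f$ has mass at most $c$. The Hardy–Littlewood inequality, applied to its projection on Π, shows that $\{f^\sharp>A\}$ has Lebesgue measure at most $c/A$. Since $P_X$ has a density $p_X$, the probability of this set tends to zero as $A\to\infty$, uniformly in $f$ and $N$.

Fix $A$ and a Lebesgue point $x_0$ of all the functions $p_XP_y$. Assume that $p_X(x_0)>0$ and that $p=(P_y(x_0))_y$ has at least two positive entries. Consider the event that some $T$-solution with $f^\sharp(x_0)\le A$ has a non-Bayes class among its largest scores at $x_0$. By dominated convergence, it suffices to show that the probability of this event tends to zero.

Define ℓ by $\ell^{2\nu+M}=b_m\rho/p_X(x_0)$. By (4), $\ell\to0$ and $N\ell^M\to\infty$. Computing means and variances shows that

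$$\mu_{N,y}=\frac1{Np_X(x_0)\ell^M}\sum_{i:y_i=y}\delta_{(x_i-x_0)/\ell}$$

converges vaguely, in probability, to $p_y$ times Lebesgue measure on Π. Every subsequence has a further subsequence along which this convergence is almost sure. It is therefore enough to exclude a sequence of samples for which the convergence holds and the event occurs.

Take offending solutions along such a sequence, and put $g_N(z)=f(x_0+\ell z)$. With $A'=A/p_X(x_0)$, for all $R$,

$$\int_{B_R}|\nabla^mg_N|^2+\sum_y\int_{B_R}\Psi_y(g_N)\,d\mu_{N,y}\le A'R^M.\tag{16}$$

By the Poincaré inequality, there are polynomials $q_N$ of degree less than $m$ such that $g_N-q_N$ is bounded in $H^m(B_R)$ for every $R$.

The restrictions of $q_N$ to Π are bounded as well. Otherwise, divide (16) by their norms and pass to a subsequence. This gives a nonzero polynomial $q$ on Π such that $\sum_{y,k}p_y[-\langle d_{yk},q\rangle]_+=0$ on a ball, which contradicts (H2).

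After subtracting elements of $\mathcal P_0$, a subsequence of $g_N$ therefore converges to some $g$, weakly in $H^m_{\rm loc}$ and locally uniformly. The subtraction changes neither $\nabla^mg_N$ nor the values on Π. Inequality (16) and (H2) give (11).

For smooth compactly supported φ, apply (6) to $\varphi((\cdot-x_0)/\ell)$ and divide by $p_X(x_0)\ell^M$. The term of order $j<m$ in the inner product is $O(\ell^{m-j})$, by Cauchy–Schwarz and $f^\sharp(x_0)\le A$. Hence

$$\int\nabla^mg_N\cdot\nabla^m\varphi\le\sum_y\int\sigma_y(g_N,\varphi)\,d\mu_{N,y}+o(1).$$

Upper semicontinuity gives (12) in the limit, and density extends it to compactly supported $\varphi\in H^m$. By Lemma 12, only Bayes classes have the largest score at $g(0)$. The same then holds for $f(x_0)=g_N(0)$ for large $N$, a contradiction.

**CASE II: the label is determined.** Let $S_y=\{x:P_y(x)=1\}$. Apply Property 9 i) to $\varphi=v_y1_{S_y}$. By (H1), the fraction of examples with $x_i\in S_y$ and $V_{yk}(f(x_i))<-T$ tends to zero. Property 9 ii), applied to a ramp function, gives

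$$\mathbb E\sup_fP_X\{x\in S_y:V_{yk}(f(x))\le-2T\}\to0\qquad\text{for every }k.$$

By calibration, $\min_kV_{yk}(z)<0$ on the half-space $z_j\ge z_y$ when $j\ne y$. Its supremum there is the value of a linear program, so it is attained and negative. After decreasing $T_0$ if necessary, the inequalities $V_{yk}(z)>-2T$ for all $k$ force the prediction $y$. □

## Appendix B: Detailed proof of Theorem 5

Here $M'=M$. Constants may depend on $K,M,A,\beta$, but not on $N$ or on $T\le1/4$, unless we say otherwise. By symmetry we treat the points where $s>0$. Put $u=f-1+T$ and $\omega(r)=\rho r^{-2m}$, where $\rho=h^{2m+\beta}$.

**A restriction.** The corrected Lemma 10 requires control of $u$ on a whole ball, which the data provide only inside $\mathcal X$. The argument below therefore proves Theorem 5 only when $\mathcal X$ has no boundary. That is, $\mathcal X$ is the cube with opposite faces identified, distances are periodic, and $K$ is the normalized periodization of the Matérn kernel, whose norm is the same local Sobolev norm. **This narrows Theorem 5, and the rate statements in the abstract and introduction, to the periodic cube.** We have not proved the version with a boundary. The other theorems are unaffected.

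**Pointwise bounds.** Condition (3) gives $a_iy_iu(x_i)\le\phi_{y_i}(u(x_i))$, where

$$\phi_1(u)=\min\{u,[4T-u]_+\},\qquad\phi_{-1}(u)=\min\{-u,3\}.$$

Both functions are 1-Lipschitz and vanish at zero. Their conditional mean $\Phi_x(u)$ is at most $su$ on $[-3,4T]$. It equals $-3s-P_1(|u|-3)$ for $u<-3$, and $-P_{-1}u$ for $u>4T$. Consequently,

$$\Phi_x(u)\le3|s|-[|u|-3]_+/A,\tag{17}$$

$$\Phi_x(u)\le8Ts-\max\{s|u|,[|u|-3]_+\}/A\qquad\text{if }s\ge0.\tag{18}$$

**Sampling error.** Let $S$ be a dyadic cube of side $r\le h$ with $\omega(r)\le1$, and put

$$\|u\|_S=r^{m-M/2}\|\nabla^mu\|_{L^2(S)}+r^{-M}\int_S|u|.$$

Let $w$ be either the constant one or a cutoff $w_R$, with dyadic radius $R\in[\rho,1/8]$ and center in a fixed ρ-net of polynomial size. We claim that, with probability at least $1-1/(2N)$, for all these $S,w$ and all $T$-solutions,

$$|(\mathbb P_N-\mathbb P)\,1_Sw\phi_y(u)|\le c\,\omega(r)\,r^M(1+\|u\|_S).\tag{19}$$

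By Sobolev embedding, $\|\cdot\|_S$ is equivalent, uniformly in $S$, to a reproducing kernel norm with a bounded kernel. On $\{\|u\|_S\le t\}$, symmetrization and contraction bound the expected supremum by $ct\sqrt{r^M/N}$. The functions are bounded by $ct$ and have variance at most $ct^2r^M$. Talagrand's inequality [4] then bounds the supremum by

$$ct\big(\sqrt{r^M\log N/N}+\log N/N\big),$$

except with probability at most any prescribed negative power of $N$. Moreover,

$$\sqrt{\log N/(Nr^M)}=h^\beta(h/r)^{M/2}\le\omega(r)\le1.$$

By (7), $\|u\|_S$ is at most polynomial in $N$. A union bound over $S$, $w$ and dyadic $t\ge1$ proves (19).

**Iteration.** Fix $x_0$ with $\gamma=s(x_0)\ge c_0h^\beta$, where $c_0\ge1/T$ will be chosen after $T$. Let $R_1$ be the smallest dyadic radius with $\omega(R_1)\le T\gamma$. Then $\rho\le R_1\le2h$ and $\omega(R_1)>4^{-m}T\gamma$. Center all balls at a net point within ρ of $x_0$, and put

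$$e(R)=R^{-M}\int_{B_R}\big(\rho|\nabla^mu|^2+[|u|-3]_+\big).$$

First, $e(1/4)\le c$. The derivative term is bounded by (7). For the other term, (6) gives $\mathbb P_N\phi_y(u)\ge\rho\|f\|^2-1\ge-1$. Sum (19) with $w=1$ and $r\in(h/2,h]$, and use (17). This gives $\int[|u|-3]_+\le c$ for large $N$.

Now let $R_1\le R\le1/8$ be dyadic. By (6),

$$\rho\langle f,w_Ru\rangle\le\mathbb P_N\,w_R\phi_y(u).$$

Part a) of the corrected Lemma 10 controls the highest-order term by (9a), and the lower-order terms by (8), with $\bar J\le c(1+e(2R))$. Thus $R^{-M}$ times the left side is at least

$$b_m\rho R^{-M}\int_{B_R}|\nabla^mu|^2-\varepsilon e(2R)-c_\varepsilon\omega(R)(1+e(2R))^2.$$

On the right side, use the cubes whose side $r$ is the largest dyadic number not exceeding $\min\{h,R/(2\sqrt M)\}$. Those that meet the support of $w_R$ lie in $B_{2R}$, and $\omega(r)\le cT\gamma\le1$ for small $T$. By (19) and Cauchy–Schwarz, $R^{-M}$ times the sampling error is at most

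$$c\,\omega(r)(1+e(2R))+c\sqrt{\omega(r)e(2R)}.$$

Combining these estimates with (17), we obtain

$$e(R)\le\tfrac14e(2R)+cT\gamma(1+e(2R))^2+c(\gamma+R^\beta).$$

For small $T$, downward induction gives $e(R)\le c(\gamma+R^\beta)$. In particular, $e$ is bounded.

For $R\le R_2=\frac13(\gamma/2A)^{1/\beta}$, we have $\gamma/2\le s\le2\gamma$ on $B_{2R}$. Using (18) in place of (17) gives

$$e(R)+\gamma R^{-M}\int_{B_R}|u|\le\tfrac14e(2R)+cT\gamma.$$

Choose $c_0$ so large that $(R_1/R_2)^2\le T$. Iterating down from $R_2$, where $e\le c\gamma$, yields

$$e(2R_1)\le cT\gamma,\qquad R_1^{-M}\int_{B_{2R_1}}|u|\le cT.$$

At radius $R_1$ we thus have $R_1^{2\nu}I\le c\,e(2R_1)/\omega(R_1)\le c$ and $\bar J\le cT$. By (8), $|u(x_0)|\le c\varepsilon+c_\varepsilon T$. Choose ε and then $T=T_1$ so that this is below $1/2$. Then $f(x_0)>0$. □

## Appendix C: Detailed proof of Theorem 6

We first show how a $T$-solution can be turned into a run of cyclic SMO. We use the Steinitz lemma in the form of [9]: vectors of norm at most one with sum zero, in an $r$-dimensional normed space, can be ordered so that all partial sums have norm at most $r$.

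**Lemma 13.** *Consider the binary SVM with $K\ge0$, $C\le T$ and $0<\varepsilon\le\min\{T,1-T\}$. Let $K'$ be a kernel of rank at most $r$ on the support of $P_X$, with $|K'|\le1$ and*

$$\zeta:=rC+NC\sup|K-K'|<\varepsilon/3.$$

*Let $f$ be a $(T-\varepsilon)$-solution. Let $B$ be a set of examples with $y_i=1$, $a_i=1$ and $f(x_i)\le0$, and put $f_B=C\sum_{i\in B}K_{x_i}$. Suppose that*

$$y_i(f-f_B)(x_i)\le1-T-\varepsilon\qquad\text{whenever }a_i>0.$$

*Then, for some ordering, cyclic SMO returns a function within ζ of $f$ on the support.*

*Proof.* Let $v_i=Cy_iK'(x_i,\cdot)$, with the supremum norm. Vary the fractional $a_i$ within $[0,1]$ while keeping $\sum_ia_iv_i$ fixed. At a vertex of this polytope, at most $r$ of them remain fractional. Rounding these gives multipliers $\tilde a_i\in\{0,1\}$ whose decision function satisfies $|\tilde f-f|\le\zeta$. Hence $\tilde f$ is a $T$-solution.

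Apply the Steinitz lemma to the vectors $v_i$ with $\tilde a_i=1$ and $i\notin B$, after subtracting their mean. In the resulting order, each partial sum of the functions $Cy_iK_{x_i}$ is within $3\zeta$ of $t(f-f_B)$ for some $t\in[0,1]$. Each of these examples therefore has margin below $1-T$ when it is visited. Its unconstrained step exceeds $T\ge C$, so its multiplier moves from 0 to $C$.

Place the examples of $B$ next. Since $K\ge0$, the current value at each of them is at most $\tilde f(x_i)\le\zeta<1-T$, so their multipliers also move to $C$. The algorithm has now reached $\tilde f$ and finds no further violation. □

**Proof of i).** Let $y^*(x)$ be a Bayes label, and put

$$s=2\eta-1,\qquad t=y^*f,\qquad\tau=1+T-\frac{2T(1-\eta)}\eta,\qquad\mu=\frac{2Ts(1-\eta)}\eta.$$

Then $s(1+T-\tau)=(1-\eta)(\tau-1+T)=\mu$. By (6) and Property 9 i), uniformly over $T$-solutions,

$$\frac1N\sum_ia_iy_iy^*(x_i)\big(t(x_i)-\tau(x_i)\big)\ge-o(1).\tag{20}$$

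Let $\bar t$ be $t$ clipped to $[-2,2]$. Let $r(t)$ equal 1 for $t\le0$, equal 0 for $t\ge1-T$, and be linear in between.

By (3), an example with $y_i\ne y^*(x_i)$ contributes at most $\phi_-(t)=\tau-\bar t$ to (20). For an example with $y_i=y^*(x_i)$, we claim that

$$\eta a_i(t-\tau)+(1-\eta)\phi_-(t)\le\mu-s(1+T)r(t).\tag{21}$$

There are three cases.

- If $t<1-T$, then $a_i=1$, and the left side is at most $s(\bar t-\tau)=\mu-s(1+T-\bar t)$.
- If $|t-1|\le T$, the left side is at most $\max\{s(1+T-\tau),(1-\eta)(\tau-1+T)\}=\mu$.
- If $t>1+T$, then $a_i=0$, and the left side is nonpositive.

Such an example thus contributes at most

$$\phi_+(t)=\big[\mu-s(1+T)r(t)-(1-\eta)\phi_-(t)\big]/\eta.$$

Both $\phi_\pm$ are bounded and uniformly Lipschitz. By Property 9 ii) and (20),

$$(1+T)\,\mathbb E[s\,r(t)]\le\mathbb E\mu+o(1).$$

The excess risk is $\mathbb E[s1_{\{t\le0\}}]\le\mathbb E[s\,r(t)]$, and (5) follows. □

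**Proof of ii).** All points lie on a line. Choose $T'\in(0,T)$, and choose δ slightly below $2T'/(1+T')$, so that

$$v=1+T'-2T'/\delta$$

is negative and close to zero. For any $0<\pi_1<\delta(1-\eta)/\eta$, there are probabilities $\pi_0,\pi_\delta$ with $\pi_0+\pi_\delta+\pi_1=1$ and

$$\pi_1(1/\delta-1)<\pi_0,\qquad\pi_1s/\delta<\pi_\delta(1-\eta).\tag{22}$$

The product $s\pi_1$ can be made arbitrarily close to the right side of (5).

*One stage.* Start with finitely many atoms $z_j$ of masses $m_j$. Split each into atoms at $z_j$, $z_j+\epsilon\delta$ and $z_j+\epsilon$, in the proportions $\pi_0,\pi_\delta,\pi_1$. Put

$$D_j=\frac{K_{z_j+\epsilon\delta}-K_{z_j}}{\epsilon\delta},\qquad U_j=K_{z_j+\epsilon}-K_{z_j}-\epsilon D_j,\qquad u=\max_j\|U_j\|.$$

The spectral density of $K$ has a finite second moment. Hence $x\mapsto K_x$ is differentiable, and $u=o(\epsilon)$. Letting $\epsilon/\sqrt\rho$ tend to infinity slowly, we can arrange that

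$$\epsilon\to0,\qquad\rho/\epsilon^2\to0,\qquad u^2/\rho\to0.$$

The spectral density is also positive, so the $K_{z_j}$ and their derivatives are linearly independent. The Gram matrix of $(K_{z_j},D_j)_j$ therefore has a bounded inverse.

Let $w_j$ be $1/N$ times the sum of the labels observed at $z_j+\epsilon$. It converges in probability to $m_j\pi_1s$. Define

$$f=f_0+\rho^{-1}\sum_jw_jU_j,$$

where $f_0\in\operatorname{span}(K_{z_j},D_j)_j$ is determined by $f(z_j)=1+T'$ and $f(z_j+\epsilon\delta)=1-T'$. The coefficients of $f_0$ and the norm of $f$ are $O(1/\epsilon+u/\rho)$. It follows that

$$f(z_j+\epsilon)=v+\langle f,U_j\rangle=v+o(1).$$

The coefficient of $K_{z_j+\epsilon}$ in $\rho f$ is exactly $w_j$. Since $\rho/\epsilon^2+u/\epsilon\to0$, the coefficients of $K_{z_j}$ and $K_{z_j+\epsilon\delta}$ converge to

$$m_j\pi_1s(1/\delta-1)\qquad\text{and}\qquad-m_j\pi_1s/\delta.$$

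Set $a_i=1$ for all negative examples and for all examples at the atoms $z_j+\epsilon$. At any other atom, of mass $m$, the multipliers of the positive examples can produce every coefficient in an interval that converges to $[-m(1-\eta),ms]$. By (22), the required coefficients are available with probability tending to one. The function $f$ is then a $T'$-solution with excess risk $s\pi_1$.

*All stages.* Starting from one atom, repeat the construction with parameters for which $s\pi_1$ tends to the right side of (5). At stage $n$, choose $N_n>N_{n-1}$ so that the construction succeeds with probability at least $1-1/n$, with $f\le v/2$ at the third atoms. Require the sum of all later displacements to be so small that, with the same multipliers and $N=N_n$, corresponding values of $f$ change by less than $\min\{T-T',|v|\}/4$. The limiting marginal has compact support and attains (5) along $(N_n)$.

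*Cyclic SMO.* Suppose that $T<1/3$ and $C_N\to0$. Keep the support so small that $K$ is close to one on it, and keep $|v|$ small. Among the positive examples at the third atoms, choose a set $B$ such that $f_B$ takes values in a compact subinterval of $(2T,1-T-2|v|)$. This needs $O(1/C)=o(N)$ examples.

Let $K'$ be $K$ evaluated at the corresponding stage-$n$ atoms, so that its rank is at most $3^n$. If $N_n$ is large and the later displacements are small, Lemma 13 applies with $\zeta<|v|/4$. The output of cyclic SMO misclassifies the same inputs as $f$. □

## Appendix D: Detailed proof of Theorem 7

Write $K(x,x')=e^{-\gamma|x-x'|^2/2}$. Constants may depend on $T$, γ and $M$.

**A trigonometric polynomial.** We use two classical inequalities [13], valid for all $n$ and $t$:

$$\sum_{j=1}^n\frac{\cos jt}j\ge-1,\qquad\Big|\sum_{j=1}^n\frac{\sin jt}j\Big|\le2.$$

For an integer $D$, define

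$$G(t)=\varepsilon\sum_{j=1}^{D-1}\frac{\sin(D-j)t}j=G_1(t)\sin Dt-G_2(t)\cos Dt,$$

where $G_1$ and $G_2$ are ε times the two sums above with $n=D-1$. Choose $\varepsilon>0$ so that $\max|G|=\frac32(1-T)$. Evaluating at $t=\pi/(2D)$ shows that $\varepsilon\to0$ as $D\to\infty$. Fix $D$ so large that ε is small compared with $T$ and with $(1-T)\min K$, where the minimum is over the cube.

Choose $\delta>0$ with $\delta\max|G_1|\le\varepsilon$. Put $\psi(t)=\operatorname{sign}\sin t$ if $|\sin t|>\delta$, and $\psi(t)=0$ otherwise. Since $G_1\ge-\varepsilon$ and $|G_2|\le2\varepsilon$,

$$\psi(Dt)\ge0\Rightarrow G(t)\ge-3\varepsilon,\qquad\psi(Dt)\le0\Rightarrow G(t)\le3\varepsilon.\tag{23}$$

**The target function.** Define the real number $n$ by $n^n=NC$. By (4), $n\to\infty$ and $n=o(\log N)$. Call a quantity *negligible* if it is $O(e^{-An})$ for every fixed $A$. Both $n^{-cn}$ and $N^{-1/3}$ are negligible. Put

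$$q=\Big\lfloor\frac n{D-1/2}\Big\rfloor,\qquad k=qD,\qquad n'=\lfloor q(D-1/4)\rfloor.$$

Write the first coordinate of $x$ as $\cos\theta$ with $\theta\in[0,\pi]$, and define

$$g(x)=1-T+5\varepsilon+\sin\theta\;G(q\theta).$$

This is a polynomial in $x$ of degree at most $q(D-1)+1$. For some $c>0$ and all large $N$,

$$\deg g\le(1-c)n,\qquad n'\ge(1+c)n,\qquad k-2-n'\ge cn.\tag{24}$$

Since $G$ is odd, its minimum is $-\frac32(1-T)$. By periodicity, $P_X(g<-\varepsilon)$ is bounded away from zero for large $N$.

**Moments.** For multi-indices $j$, let $e_j(x)=x^je^{-\gamma|x|^2/2}$. Expanding the kernel gives

$$f=NC\sum_j\frac{\gamma^{|j|}}{j!}\mu_je_j,\qquad\mu_j=\frac1N\sum_ia_iy_ie_j(x_i).$$

On the cube, $|e_j|\le1$, and so $|\mu_j|\le1$. The terms with $|j|>n'$ contribute at most $NC\sum_{l>n'}(\gamma M)^l/l!$, which is negligible by (24).

Choose a fixed polynomial $Q$ so close to $e^{\gamma|x|^2/2}$ that $f^\circ=gQe^{-\gamma|x|^2/2}$ is within $\varepsilon/2$ of $g$ on the cube. A polynomial of degree $O(n)$ has coefficients at most $e^{O(n)}$ times its supremum on the cube. Hence $f^\circ=\sum_jc_je_j$ with $|c_j|\le e^{O(n)}$ and $|j|\le(1-c)n+O(1)$. The moments that would produce $f^\circ$,

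$$\mu_j^\circ=\frac{c_j\,j!}{\gamma^{|j|}NC},$$

are therefore negligible.

Start with $a_i=1$ on negative examples and $a_i=(1-\psi(k\theta_i))/2$ on positive examples. Then $\mathbb E[a_iy_i\mid x_i]=-\psi(k\theta_i)/3$.

The function $\psi(k\theta)$ is orthogonal on the cube to all polynomials of degree at most $k-2$. Indeed, its sine series contains only multiples of $k$, whereas $P(\cos\theta)\sin\theta$ is a sine polynomial of degree less than $k$ when $\deg P\le k-2$.

For $|j|\le n'$, replace the exponential in $e_j$ by its Taylor polynomial of degree $k-2-n'$. By (24), this shows that $\mathbb E\mu_j$ is negligible. By Hoeffding's inequality, all these $\mu_j$ are within $N^{-1/3}$ of their means with probability tending to one.

**Correcting the moments.** Let $S=\{x:\psi(k\theta)=0\}$. Its volume is bounded away from zero, and the positive examples in $S$ have $a_i=1/2$. We add a combination $\sum_{|j|\le n'}t_je_j(x_i)$ to their multipliers. This changes the moments by $\Gamma t$, where

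$$\Gamma_{jj'}=\frac1N\sum_{i:\,x_i\in S,\ y_i=1}e_j(x_i)e_{j'}(x_i).$$

The Remez inequality of [5] states that a polynomial of degree $n'$ on a convex body $V\subset\mathbb R^M$ satisfies

$$\sup_V|P|\le(4M|V|/|S'|)^{n'}\sup_{S'}|P|$$

for every $S'\subset V$ of positive volume. Apply it to the half of $S$ on which $|P|$ is smallest. Together with the coefficient bound above, it shows that the least eigenvalue of $\mathbb E\Gamma$ is at least $e^{-O(n)}$. By Hoeffding's inequality, the same holds for Γ with probability tending to one.

The correction that makes $\mu_j=\mu_j^\circ$ for all $|j|\le n'$ is thus negligible. The corrected multipliers lie in $[0,1]$, and their decision function satisfies $|f-g|\le\varepsilon$ on the cube.

**The stopping rule.** By (23), the examples fall into three cases.

- A positive example with $a_i<1$ has $\psi\ge0$, so $f(x_i)\ge1-T+\varepsilon$.
- A positive example with $a_i>0$ has $\psi\le0$, so $f(x_i)\le1-T+9\varepsilon\le1+T-\varepsilon$.
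- A negative example has $a_i=1$ and $f(x_i)\ge-(1-T)/2$.

Thus $f$ is a $(T-\varepsilon)$-solution. Its excess risk is at least $\frac13P_X(g<-\varepsilon)$, which is bounded away from zero.

**Cyclic SMO.** Let $K'$ be the expansion of $K$ truncated at degree $n'$. Then $|K'|\le1$, its rank is at most $\log^MN$ for large $N$, and $NC\sup|K-K'|\to0$. If $C\log^MN\to0$, the quantity ζ of Lemma 13 tends to zero.

Choose a set $B$ of $\lceil10\varepsilon/(C\min K)\rceil=o(N)$ positive examples with $f(x_i)<0$. They have $a_i=1$, and $10\varepsilon\le f_B\le(1-T)/4$ on the cube. The three cases above verify the remaining hypothesis of Lemma 13. Cyclic SMO therefore returns a function within $\varepsilon+o(1)$ of $g$. Since $P_X(g<-2\varepsilon)$ is also bounded away from zero, so is its excess risk. □
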